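# A SHORT PROOF OF CONVERGENCE FOR THE NEWTON-RAPHSON VERSION OF THE DYNAMIC ROBBINS-MONRO PROCEDURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the unique root $\theta_n$ of a regression function on $R^k$ follow a known trend, up to summable errors. Sorour's Newton-Raphson procedure tracks $\theta_n$ by estimates $X_n$ built from noisy observations of the function and its derivative. We give a short proof of Sorour's theorem that $X_n-\theta_n\to0$ almost surely. The hypotheses are those of the original theorem, less two that are not needed. The function has a bounded derivative. Its squared norm has a bounded Hessian, and a gradient bounded away from zero between any two positive levels. The trend expands this squared norm by summable proportions only, and the observations satisfy conditional independence and moment conditions of Kiefer-Wolfowitz type. The proof consists of two inequalities, one nonnegative supermartingale and an elementary path argument.

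## 1. INTRODUCTION

This paper deals with the stochastic approximation of a moving root. Dupač [2] adapted the Robbins-Monro procedure [6] to a linear trend. Uosaki [12] treated non-linear trends in one dimension, and Sorour [9] in several. In [9] the regression function must point away from its root. For a fixed root, Ruppert [8] removed this requirement by moving so as to decrease the squared norm of the regression function $M$. Sorour [10, Theorem 4.1] carried Ruppert's method over to a moving root, and that is the theorem proved here.

The only earlier proof of it known to us is the one in [10]. It expands $\|M\|^2$ in the trend error and the correction simultaneously, which leaves five remainder terms. It then applies the almost-supermartingale theorem of Robbins and Siegmund [7], and uses an additional limit condition on the trend to compare the errors before and after prediction. The final passage, from small values of $M$ to small errors, is made without argument. It does need one, since uniqueness of the root alone does not stop $M$ from tending to zero at infinity.

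We regard prediction and correction as two successive moves of one process, and measure both by $V=1+\|M\|^2$. Each move multiplies $V$, in conditional mean, by at most a factor close to one. This has three consequences.

* No terms mixing the trend error with the correction arise.
* There are no additive errors, so the convergence of nonnegative supermartingales suffices in place of [7].
* The values of $V$ before and after prediction belong to one convergent sequence, so the limit condition on the trend is not needed.

The proof does not use the nonsingularity of the derivative at the root, and it includes the missing final passage.

The individual devices are classical. Normalizing by a convergent product to obtain a supermartingale goes back to Gladyshev [3] and to [7]. For a fixed objective $J$, Karandikar and Vidyasagar [5] study biased gradient methods with noise bounded in terms of $1+J$ and a gradient condition like (2.1) below. To pass from values to iterates they assume compact level sets and a bound on distance in terms of $J$. Our path argument is the standard deformation behind the mountain pass theorem [1]. Related results are due to Josz and Li [4], who assume bounded descent trajectories, and to Thoma, Shen and He [11], who assume that the function increases at infinity. None of these results is used below.

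## 2. NOTATIONS AND ASSUMPTIONS

**2.1 :** Vectors and matrices carry the Euclidean norm of their entries, $\langle\cdot,\cdot\rangle$ is the inner product of $R^k$, and $A^t$ is the transpose of $A$. Relations between random variables hold almost surely.

**2.2 :** The function $M:R^k\to R^k$ is twice differentiable and has exactly one root, $\theta_1$. Write $D$ for its derivative and $H$ for the Hessian of $\|M\|^2$. At time $n$ the root is $\theta_n$, and the regression function and its derivative are
$$M_n(x)=M(x-\theta_n+\theta_1),\qquad D_n(x)=D(x-\theta_n+\theta_1).$$

**2.3 :** For every $\varepsilon>0$,
$$\inf\{\|D^t(x)M(x)\| : \varepsilon<\|M(x)\|\le\varepsilon^{-1}\}>0. \tag{2.1}$$

**2.4 :** There is a constant $L$ with $\|D(x)\|\le L$ and $\|H(x)\|\le L$ for all $x$.

**2.5 :** There are known measurable maps $g_n:R^k\to R^k$ and unknown, possibly random, vectors $v_n$ such that
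$$\theta_{n+1}=g_n(\theta_n)+v_n,\qquad \sum_n\|v_n\|<\infty. \tag{2.2}$$
This includes the condition $\|v_n\|=O(\delta_n)$, $\sum\delta_n<\infty$, of [10].

**2.6 :** There are positive constants $\gamma_n$ with $\sum(\gamma_n-1)^+<\infty$ such that, for all $x,y$,
$$\|M(\theta_1+g_n(x)-g_n(y))\|^2\le\gamma_n\|M(\theta_1+x-y)\|^2. \tag{2.3}$$

In [10] this inequality is written without $\theta_1$. That form implies (2.3), whatever $\theta_1$ is. Indeed, taking $x=y+\theta_1$ in it gives $g_n(y+\theta_1)=g_n(y)+\theta_1$ for all $y$, because the root is unique. Replacing $x$ by $x+\theta_1$ in it then gives (2.3).

## 3. THE PROCEDURE

**3.1 :** Starting from an arbitrary $X_1$, one alternately predicts and corrects:
$$X_n^*=g_n(X_n),\qquad X_{n+1}=X_n^*-a_nF_n^tY_n. \tag{3.1}$$
The random vector $Y_n$ estimates $M_{n+1}(X_n^*)$, and the random $k\times k$ matrix $F_n$ estimates $D_{n+1}(X_n^*)$. In [10], $F_n$ is formed from central differences with increment $c_n$. Only the following properties matter.

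Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be $\sigma$-algebras such that $X_n$ and $\theta_n$ are $\mathcal F_n$-measurable, and let $E_n$ denote the conditional mean given $\mathcal F_n$. Assume that $Y_n$, $F_n$ and $v_n$ are conditionally independent given $\mathcal F_n$. Put $\overline F_n=E_nF_n$, and assume that for some constant $K$
$$E_nY_n=M_{n+1}(X_n^*),\qquad E_n\|Y_n-E_nY_n\|^2\le K, \tag{3.2}$$
$$\|\overline F_n-D_{n+1}(X_n^*)\|\le Kc_n,\qquad E_n\|F_n-\overline F_n\|^2\le Kc_n^{-2}. \tag{3.3}$$

For a nonrandom trend one may take $\mathcal F_n=\sigma(X_1,\dots,X_n)$, as in [10]. For a random trend, the measurability of $\theta_n$ is a convention left implicit in [10], whose formula (4.3) takes functions of $\theta_n$ outside $E_n$.

**3.2 :** The constants $a_n$ and $c_n$ are positive, the $c_n$ are bounded, and
$$\sum_n a_n=\infty,\qquad \sum_n a_nc_n<\infty,\qquad \sum_n a_n^2c_n^{-2}<\infty. \tag{3.4}$$
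The case considered in [10] is $a_n=a/n$ and $c_n\downarrow0$.

## 4. THE MAIN RESULT

**Theorem 4.1 :** Under assumptions 2.1-3.2, $X_n-\theta_n\to0$ almost surely.

**Proof :** Put
$$V(z)=1+\|M(\theta_1+z)\|^2,\qquad Z_n=X_n-\theta_n,\qquad W_n=X_n^*-\theta_{n+1}.$$
Since $\nabla V(z)=2(D^tM)(\theta_1+z)$, condition (2.1) says that
$$\inf\{\|\nabla V(z)\| : b\le V(z)\le b'\}>0\qquad\text{for all } b>1,\ b'<\infty. \tag{4.1}$$
The letter $C$ denotes nonrandom constants that do not depend on $n$.

*Step 1: prediction.* The function $\sqrt V$ is the norm of the vector $(1,M(\theta_1+z))$, so it is $L$-Lipschitz and at least $1$. Hence $V(z-v)\le(1+L\|v\|)^2V(z)$. As $W_n=g_n(X_n)-g_n(\theta_n)-v_n$, condition (2.3) gives
$$V(W_n)\le p_nV(Z_n),\qquad p_n=(1+L\|v_n\|)^2\max(1,\gamma_n). \tag{4.2}$$

*Step 2: correction.* We have $Z_{n+1}=W_n-a_nF_n^tY_n$, so Taylor's formula gives
$$V(Z_{n+1})\le V(W_n)-a_n\langle\nabla V(W_n),F_n^tY_n\rangle+\tfrac12La_n^2\|F_n\|^2\|Y_n\|^2.$$
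Let $\mathcal G_n=\sigma(\mathcal F_n,v_n)$. Then $W_n$ is $\mathcal G_n$-measurable, and $\mathcal G_n\subset\mathcal F_{n+1}$ by (2.2). Given $\mathcal G_n$, the variables $F_n$ and $Y_n$ are independent and have the same laws as given $\mathcal F_n$.

Write $m=M_{n+1}(X_n^*)$, so that $V(W_n)=1+\|m\|^2$ and $\nabla V(W_n)=2D_{n+1}^t(X_n^*)\,m$. By 2.4, (3.2) and (3.3),
$$\langle\nabla V(W_n),\overline F_n^{\,t}E_nY_n\rangle\ge\tfrac12\|\nabla V(W_n)\|^2-2KLc_nV(W_n),$$
$$E_n\|F_n\|^2\le Cc_n^{-2},\qquad E_n\|Y_n\|^2\le CV(W_n).$$
Therefore, with $q_n=1+C(a_nc_n+a_n^2c_n^{-2})$,
$$E\big(V(Z_{n+1})\mid\mathcal G_n\big)\le q_nV(W_n)-\tfrac12a_n\|\nabla V(W_n)\|^2. \tag{4.3}$$

*Step 3: $V(Z_n)\to1$.* By 2.5, 2.6 and (3.4), the products $P_n=V(Z_1)\prod_{j<n}p_jq_j$ increase to a finite limit, and $p_n\to1$. Put
$$A_n=\frac{V(Z_n)}{P_n},\qquad B_n=\frac{V(W_n)}{p_nP_n}.$$
Since $P_{n+1}$ is $\mathcal G_n$-measurable, (4.2) and (4.3) become
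$$B_n\le A_n,\qquad E(A_{n+1}\mid\mathcal G_n)\le B_n-\frac{a_n\|\nabla V(W_n)\|^2}{2P_{n+1}}. \tag{4.4}$$
Thus $A_1,B_1,A_2,B_2,\dots$ is a nonnegative supermartingale for $\mathcal F_1\subset\mathcal G_1\subset\mathcal F_2\subset\cdots$, with $A_1=1$. Every nonnegative supermartingale has a finite limit almost surely [13, Chapter 11]. Hence $V(Z_n)$ and $V(W_n)$ have a common finite limit $\ell\ge1$.

Taking expectations in (4.4) and summing gives $E\sum a_n\|\nabla V(W_n)\|^2/P_{n+1}\le2$. So $\sum a_n\|\nabla V(W_n)\|^2<\infty$ almost surely. On the event $\ell>1$ this series diverges, by (4.1) and $\sum a_n=\infty$. Hence $\ell=1$ almost surely.

*Step 4: $Z_n\to0$.* Fix $r>0$ and let $b=\min_{\|x\|=r}V(x)$. Then $b>1$, because the root is unique. By Step 3 it suffices to show that $V(z)<b$ implies $\|z\|<r$.

Let $\varphi_s$ be the flow of $\dot x=-\nabla V(x)$. It is continuous and defined for all $s$, since $\nabla V$ is Lipschitz. It fixes $0$, and it decreases $V$ at the rate $\|\nabla V\|^2$. Let $V(z)<b$, and let $S$ be the segment from $z$ to $0$. By (4.1) with $b'=\max_SV$, on all trajectories starting in $S$ this rate is at least some $\eta>0$ for as long as $V\ge b$. Hence $V<b$ on $\varphi_T(S)$, where $T=b'/\eta$.

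Now follow the trajectory from $z$ to $\varphi_T(z)$, and then the curve $\varphi_T(S)$ to $0$. Along this path $V<b$, so it does not meet the sphere $\|x\|=r$. Therefore $\|z\|<r$. $\blacksquare$

**Remark 4.2 :** The text of [10] prescribes the conditional mean of $Y_n$ as in (3.2). Its displayed formulas ask only that $\xi_n=Y_n-M_{n+1}(X_n^*)$ satisfy $E_n\xi_n=0$ and $E_n\|\xi_n\|^2\le K$, which is weaker when $v_n$ is not $\mathcal F_n$-measurable. The proof covers this reading too, with $\|v_n\|\le\delta_n$ for summable constants $\delta_n$.

Indeed, $m$ and $E_nY_n=E_nm$ both lie within $L\delta_n$ of the $\mathcal F_n$-measurable vector $M(\theta_1+g_n(X_n)-g_n(\theta_n))$. So the moment bounds of Step 2 persist, and the lower bound for the inner product loses at most $C\delta_nV(W_n)$. This adds the summable term $Ca_n\delta_n$ to $q_n$ and changes nothing else.

## REFERENCES

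[1] Ambrosetti, A. and Rabinowitz, P. H. (1973), Dual variational methods in critical point theory and applications. J. Funct. Anal. 14, 349-381.

[2] Dupač, V. (1965), A dynamic stochastic approximation method. Ann. Math. Statist. 36, 1695-1702.

[3] Gladyshev, E. G. (1965), On stochastic approximation. Theory Probab. Appl. 10, 275-278.

[4] Josz, C. and Li, X. (2023), Certifying the absence of spurious local minima at infinity. arXiv:2303.03536.

[5] Karandikar, R. L. and Vidyasagar, M. (2023), Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications. arXiv:2312.02828.

[6] Robbins, H. and Monro, S. (1951), A stochastic approximation method. Ann. Math. Statist. 22, 400-407.

[7] Robbins, H. and Siegmund, D. (1971), A convergence theorem for non negative almost supermartingales and some applications. In Optimizing Methods in Statistics (J. S. Rustagi, ed.), 233-257, Academic Press, New York.

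[8] Ruppert, D. (1985), A Newton-Raphson version of the multivariate Robbins-Monro procedure. Ann. Statist. 13, 236-245.

[9] Sorour, E. (1978), On the convergence of the dynamic stochastic approximation method for stochastic non-linear multidimensional dynamic systems. Kybernetika 14, 28-37.

[10] Sorour, E., A Newton-Raphson version of the multivariate dynamic Robbins-Monro procedure. Military Technical College, Cairo.

[11] Thoma, V., Shen, Z. and He, N. (2026), On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045.

[12] Uosaki, K. (1974), Some generalizations of dynamic stochastic approximation processes. Ann. Statist. 2, 1042-1048.

[13] Williams, D. (1991), Probability with Martingales. Cambridge University Press, Cambridge.
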